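\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Jac}{\operatorname{Jac}}

\begin{document}

\title{Bounded-Order Non-Identifiability by Counting Walks:\\
The Fiber as the Last Edge of a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small motifs need not identify a block model. For symmetric latent structure
block models on $K$ rays with a given radial law, Dharmawan and Chin proved
that fixing the densities of all graphs on at most $2K-2$ vertices leaves an
arc of configurations. They also found its endpoints and its smallest
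separating motifs. We give a short, self-contained proof of their whole
theorem. A configuration is encoded by a weighted path on $K$ vertices, its
slope moments count closed walks, and the arc is traced by changing the
weight of the last edge. One construction serves even and odd $K$, and no
eigenvalue perturbation, interlacing or limiting argument is needed. The proof
also shows that every motif density is either constant or strictly increasing
along the arc, which answers a question they left open.
\end{abstract}

\section{Introduction}\label{sec:intro}
The full list of homomorphism densities identifies a graphon up to weak
isomorphism \citep{lovasz2012}. A motif census keeps only a finite part of that
list, and the models that agree on this part form a \emph{fiber} of the census.
\citet{dc2026} determined these fibers for one family of models. This note
reproves their main theorem by a simpler route.

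In their family each node has a radius $x$ and an independent slope $s$, and
two nodes are adjacent with probability $xx'(1+ss')$. The slope takes $K$
values, one per community, and its law is symmetric about $0$. Once the radial
law is fixed, motif densities depend only on the moments $m_j=\E[s^{2j}]$, and
graphs on at most $2K-2$ vertices reveal exactly $m_1,\dots,m_{K-2}$. Most of
the work lies in describing the slope laws that share these moments.

The original proof works with the law of $s^2$. Its nonzero atoms must be kept
positive, and for odd $K$ so must the mass of an extra atom at $0$. Each
constraint takes its own monotonicity analysis, and the two parities take
separate constructions. We work with the law of $s$. Symmetric laws with $K$
atoms correspond bijectively to paths with $K-1$ \emph{arbitrary} positive edge
weights, so in these coordinates both constraints hold automatically. A closed
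walk of length $2j$ from one end of the path can use only the first $j$ edges.
The matched moments therefore fix every edge but the last, and the last edge
parametrizes the fiber.

\paragraph{Contributions.}
(i) A proof of all four parts of the theorem, in its original parametrization,
from elementary linear algebra and counting. (ii) One description of the open
endpoint for both parities: the last edge is deleted. (iii) Two strengthenings
that need no extra work: the separating graphs are classified at every size,
and the friendship graph is edge-minimal among all of them.

\section{Related Work}\label{sec:related}
\paragraph{Block models and densities.}
A step graphon is forced by finitely many densities \citep{lovaszsos2008}; with
$q\ge2$ steps, graphs on at most $4q^2-q$ vertices suffice \citep{grzesik2023}.
Latent structure block models are due to \citet{sannapassino2022}. The closest
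work, and the only earlier proof of the theorem known to us, is
\citet{dc2026}. We keep their reduction of densities to moments, which is a
form of the even-subgraph expansion of \citet{vanderwaerden1941}. We also keep
their parity argument on $2K-1$ vertices and their evaluation of the friendship
graph. These steps are short and are reproved here. What we replace is their
construction and analysis of the fiber.

\paragraph{Moments and weighted paths.}
The tools are classical. The correspondence between finite laws and Jacobi
matrices underlies Gaussian quadrature \citep{golubwelsch1969}. Our edge
weights are the continued-fraction coefficients of \citet{stieltjes1894}, and
the expansion of moments over walks is that of \citet{flajolet1980} and
\citet{viennot1983}. Squaring the path is the matrix form of contracting a
continued fraction, or of passing from a symmetric law to the law of its square
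\citep[Chapter~I]{chihara1978}. \citet{sokal2020} uses symmetrization and
contraction in a similar spirit to reprove Wall's theorem on Hausdorff moments.

\paragraph{Modified quadrature rules.}
\citet{golub1973} obtains Gauss--Radau rules by changing the last diagonal
entry of a Jacobi matrix. Changing the last off-diagonal entry, as we do, is
the device behind anti-Gauss and symmetric Gauss--Lobatto rules
\citep{laurie1996,calvetti2003}. Our contribution is to apply these ideas to
the census fiber. The citations give credit only; the facts we need are proved
below.

\section{Model and Main Theorem}\label{sec:model}
\paragraph{Configurations.}
Throughout, $K\ge3$, $k=\lfloor K/2\rfloor$, $0<C<1$ and
$T=\min(1,C^{-2}-1)$. A radial law $R$ on $(0,C)$ is fixed, with moments
$\rho_d>0$. A \emph{configuration} $\Theta$ is then specified by its slope law,
a probability law on $\mathbb R$ that is symmetric about $0$ and has exactly
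$K$ atoms. The atoms are the slopes and their masses are the community weights.
It is \emph{admissible} if $s^2\le T$ at every atom. Put $m_j=\E[s^{2j}]$. The
density of a finite simple graph $F$ is
\[
t(F;\Theta)=\E\prod_{uv\in E(F)}x_ux_v(1+s_us_v),
\]
where all the $x_v\sim R$ and $s_v\sim\Theta$ are independent.

\paragraph{Densities reduce to moments.}
An edge set $S\subseteq E(F)$ is \emph{even} if all the degrees $\deg_Sv$ are
even. The \emph{slope index} $h(F)$ is half the largest degree occurring in an
even set. We have $\prod_{uv}x_ux_v=\prod_vx_v^{\deg_Fv}$ and
$\prod_{uv}(1+s_us_v)=\sum_{S\subseteq E(F)}\prod_vs_v^{\deg_Sv}$. Odd moments
of $s$ vanish, so independence gives
\begin{equation}\label{eq:even}
t(F;\Theta)=\Bigl(\prod_v\rho_{\deg_Fv}\Bigr)
\sum_{S\text{ even}}\ \prod_v m_{(\deg_Sv)/2}.
\end{equation}
The \emph{friendship graph} $F_j$ consists of $j$ triangles glued at one
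vertex. Its vertices of degree two force an even set to be a union of
triangles, and every such union is even. Hence
\begin{equation}\label{eq:friend}
t(F_j;\Theta)=\rho_{2j}\,\rho_2^{2j}\sum_{i=0}^j\binom ji m_1^{2i}m_i .
\end{equation}

\paragraph{Jacobi matrices.}
Rows, columns and coordinate vectors $e_i$ are indexed from $0$. A \emph{Jacobi
matrix} is real, symmetric and tridiagonal, with positive entries next to the
diagonal. The \emph{spectral law} $\nu_M$ of a real symmetric matrix $M$ is
defined by $\int g\,d\nu_M=e_0^\top g(M)e_0$. Thus each vector $v$ of an
orthonormal eigenbasis contributes mass $(e_0^\top v)^2$ at its eigenvalue.

For a law $\nu$ with exactly $n$ atoms, Gram--Schmidt applied to
$1,x,\dots,x^{n-1}$ gives an orthonormal basis $p_0,\dots,p_{n-1}$ of
$L^2(\nu)$. Let $\Jac(\nu)$ be the matrix of multiplication by $x$ in this
basis. It is a Jacobi matrix (Lemma~\ref{lem:jacobi}). Its diagonal entries
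$a_0,a_1,\dots$ and off-diagonal entries $b_1,b_2,\dots$ are the
\emph{recurrence coefficients} of $\nu$: the monic orthogonal polynomials
$f_j=b_1\cdots b_j\,p_j$ satisfy
\begin{equation}\label{eq:rec}
f_{j+1}=(x-a_j)f_j-b_j^2f_{j-1},\qquad f_0=1,\quad f_{-1}=0,\quad b_0=0.
\end{equation}

The $k$-point \emph{Gauss rule} of a law is the $k$-atom law with the same
moments through degree $2k-1$. The \emph{Gauss--Radau rule at $c$} is the
$k$-atom law with an atom at $c$ and the same moments through degree $2k-2$.
Each is unique, since a signed measure on $n$ points is zero if its moments of
degree below $n$ vanish.

\paragraph{The fiber.}
Define the \emph{fold} of a finitely supported symmetric law with $m_1>0$ to be
the law $\nu$ given by
\begin{equation}\label{eq:fold}
\int g\,d\nu=
\begin{cases}
\E[g(s^2)] & \text{if $K$ is even},\\
\E[s^2g(s^2)]/m_1 & \text{if $K$ is odd}.
\end{cases}
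\end{equation}
The fold of a configuration has exactly $k$ atoms, all positive. Given $m_1$,
folding is undone as follows. An atom $\tau$ of mass $\lambda$ yields slopes
$\pm\sqrt\tau$, each of weight $\lambda/2$ if $K$ is even and
$m_1\lambda/(2\tau)$ if $K$ is odd. In the odd case the remaining weight goes
to the middle slope $0$.

Fix an admissible reference configuration $\tilde\Theta$ with fold $\tilde\nu$.
From now on $a_j,b_j,f_j$ belong to $\tilde\nu$. Let $J(\xi)$ be
$\Jac(\tilde\nu)$ with its last diagonal entry replaced by $\xi$. Let
$\Theta_\xi$ be the result of unfolding the spectral law of $J(\xi)$, using the
reference value of $m_1$. These are the objects of \citet{dc2026}, who attach
primes to the coefficients and the matrix when $K$ is odd. Set
\[
r(x)=x-b_{k-1}^2\frac{f_{k-2}(x)}{f_{k-1}(x)},\qquad
\Phi(\tilde\Theta)=\{\Theta_\xi:\xi^-<\xi\le\xi^+\},
\]
with $\xi^\pm$ as in (b) below. A graph \emph{separates} two configurations if
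its densities under them differ.

\begin{theorem}[Dharmawan and Chin, with (d) strengthened]\label{thm:main}
For every $K\ge3$ and every admissible $\tilde\Theta$, the following hold.
\begin{enumerate}
\item[(a)] \emph{Fiber.} The admissible configurations sharing
$m_0,\dots,m_{K-2}$ with $\tilde\Theta$ are precisely the members of
$\Phi(\tilde\Theta)$. Moreover $\xi^-<\xi^+$, and there are constants
$\sigma_K>0$ and $c_K$ with $m_{K-1}(\Theta_\xi)=\sigma_K\xi+c_K$. In
particular $\xi\mapsto\Theta_\xi$ is injective.

\item[(b)] \emph{Endpoints.} In both parities $\xi^+=r(T)$. For even $K$,
$\xi^-=r(0)$, and the laws of $s^2$ at $\xi^-$ and $\xi^+$ are the Gauss--Radau
rules at $0$ and at $T$ of the reference law of $s^2$. For odd $K$,
\[
\xi^-=\sum_{j=0}^{k-1}\alpha_j-\sum_{j=0}^{k-2}a_j,
\]
where the $\alpha_j$ are the diagonal recurrence coefficients of the reference
law of $s^2$. At this value the middle slope has weight zero, and the law of
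$s^2$ is the $k$-point Gauss rule of that reference law.

\item[(c)] \emph{Matched motifs.} If $h(F)\le K-2$, then $F$ has the same
density at all points of $\Phi(\tilde\Theta)$. This covers all graphs of
maximum degree at most $2K-3$, and hence all graphs on at most $2K-2$ vertices.

\item[(d)] \emph{Breakers.} If $h(F)\ge K-1$, then $t(F;\Theta_\xi)$ increases
strictly on $(\xi^-,\xi^+]$. The graphs on $2K-1$ vertices that separate two
distinct fiber points are those in which some vertex $v$ is adjacent to all the
rest and all components of $F-v$ have even order. Up to isolated vertices,
$F_{K-1}$ is the only separator with the least number of edges, among graphs of
any order. Its density is an affine function of $\xi$ with slope
$\rho_{2K-2}\,\rho_2^{2K-2}\,m_1^{2K-2}\,\sigma_K$.
\end{enumerate}
\end{theorem}

\noindent In \citet[Theorem~3.4]{dc2026}, monotonicity is asserted for
$h(F)=K-1$, and edge-minimality among graphs on $2K-1$ vertices. Their
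Appendix~A.4 leaves open whether every graph with $h(F)\ge K$ separates all
pairs of fiber points. Part (d) shows that it does.

\begin{corollary}[Dharmawan and Chin]\label{cor:census}
The admissible configurations that no graph on at most $2K-2$ vertices
separates from $\tilde\Theta$ are the members of $\Phi(\tilde\Theta)$.
\end{corollary}
\noindent One inclusion is (c). For the other, \eqref{eq:friend} shows that the
densities of $F_1,\dots,F_{K-2}$ determine $m_1,\dots,m_{K-2}$ in turn, so (a)
applies.

\paragraph{The smallest case.}
For $K=3$, take the path $0,1,2$ with adjacency entries $\sqrt{m_1}$ and
$\sqrt y$. Its spectral law has atoms $0$ and $\pm\sqrt{m_1+y}$, and the atom
$0$ has mass $y/(m_1+y)$. So $\xi=m_1+y$, and the fiber is $0<y\le T-m_1$.
Deleting the second edge removes the middle community.

\paragraph{Why the last edge is free.}
Every configuration is the spectral law of a unique path with positive weights
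$\beta_1,\dots,\beta_{K-1}$ (Lemma~\ref{lem:jacobi}). Counting closed walks
shows that matching $m_1,\dots,m_{K-2}$ leaves only the last weight $y$ free,
and that all later moments increase with it (Lemma~\ref{lem:walks}). The square
of the adjacency matrix splits over the even and the odd vertices, and one of
its two blocks is $J(\beta_{K-2}+y)$ (Lemma~\ref{lem:square}). The fiber starts
at $y=0$ and stops when that block acquires the eigenvalue $T$. In particular,
\[
\xi^-=\beta_{K-2},\qquad \sigma_K=\beta_1\cdots\beta_{K-2}
\]
for every $K$. Appendix~\ref{app:proofs} contains the complete proof.

\section{The Path at $K=4$}\label{sec:four}
With weights $\beta_1,\beta_2,y$, the closed walks of lengths $2$, $4$ and $6$
give
\[
m_1=\beta_1,\qquad m_2=\beta_1(\beta_1+\beta_2),\qquad
m_3=\beta_1(\beta_1+\beta_2)^2+\beta_1\beta_2\,y .
\]
The squared adjacency matrix, restricted to the vertices $0$ and $2$, is
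\[
J(\beta_2+y)=\begin{pmatrix}\beta_1&\sqrt{\beta_1\beta_2}\\
\sqrt{\beta_1\beta_2}&\beta_2+y\end{pmatrix}.
\]
Thus $\xi^-=\beta_2$ and $\xi^+=T-\beta_1\beta_2/(T-\beta_1)$. Since
$\beta_1\beta_2=m_2-m_1^2$, these are the endpoints in
\citet[Section~4]{dc2026}. The next moment,
$m_4=m_2^2+\beta_1\beta_2(\beta_1+\beta_2+y)^2$, also increases with $y$. This
is why graphs of slope index $4$ separate as well.

\section{Scope and Discussion}\label{sec:scope}
The simplification concerns parts (a) and (b), which occupy Appendices A.2 and
A.3 of \citet{dc2026}. Table~\ref{tab:compare} lists what replaces each step.
The main saving is at the open endpoint. There the original proof must find out
which constraint fails first, whereas here the only constraint is $y>0$.

\begin{table}[ht]
\caption{The two proofs of parts (a) and (b).}\label{tab:compare}
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.45\textwidth}p{0.26\textwidth}}
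\toprule
task & original proof & this proof\\
\midrule
matching laws & Cholesky coefficients, polynomials in $J$ and matched inner
products; a second construction for odd $K$ & one bijection, a count of walks
and a matrix square\\[3pt]
closed endpoint & eigenvalue derivatives and Cauchy interlacing & a Schur
complement\\[3pt]
open endpoint & the same for even $K$; for odd $K$, the derivative and
divergence of an entry of $J^{-1}$, and Gauss quadrature theory & deleting the
last edge\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
The hypotheses are those of the original theorem. Symmetry is what makes the
diagonal of the path matrix vanish, and \eqref{eq:even} needs the radius to be
independent of the slope. We do not address the sampling costs or the spectral
experiments of \citet{dc2026}.

\section*{Use of Generative AI}
This note, including its proofs, was written by an AI model. The proofs have
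not been checked with a proof assistant.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Moments and Closed Walks}

\begin{lemma}[Laws and Jacobi matrices]\label{lem:jacobi}
The maps $\nu\mapsto\Jac(\nu)$ and $M\mapsto\nu_M$ are inverse bijections
between probability laws with exactly $n$ atoms and $n\times n$ Jacobi
matrices. The law is symmetric about $0$ iff the matrix has zero diagonal.
\end{lemma}
\begin{proof}
Multiplication by $x$ is self-adjoint on $L^2(\nu)$. For $j<n-1$ it sends $p_j$
to a positive multiple of $p_{j+1}$ plus a combination of $p_0,\dots,p_j$. So
$\Jac(\nu)$ is a Jacobi matrix. Its spectral law is $\nu$ because $p_0=1$.

Conversely, let $M$ be a Jacobi matrix. For $j<n$, the vector $M^je_0$ is a
positive multiple of $e_j$ plus a combination of $e_0,\dots,e_{j-1}$. So
Gram--Schmidt turns these vectors into $e_0,\dots,e_{n-1}$. The isometry
$g\mapsto g(M)e_0$ from $L^2(\nu_M)$ to $\mathbb R^n$ is therefore onto, which
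means that $\nu_M$ has $n$ atoms, and it sends $p_j$ to $e_j$. It turns
multiplication by $x$ into $M$, so $\Jac(\nu_M)=M$.

Finally, let $D=\operatorname{diag}(1,-1,1,\dots)$. Then $-DMD$ is $M$ with its
diagonal negated, and its spectral law is the reflection of $\nu_M$. By the
bijection, $\nu_M$ is symmetric iff $-DMD=M$.
\end{proof}

Give the edge $\{i-1,i\}$ of the path $0,1,\dots,K-1$ a weight $\beta_i$. Let
$A$ have entries $A_{i-1,i}=A_{i,i-1}=\sqrt{\beta_i}$ and zeros elsewhere. By
Lemma~\ref{lem:jacobi}, $(\beta_1,\dots,\beta_{K-1})\mapsto\nu_A$ is a
bijection from $(0,\infty)^{K-1}$ onto the configurations. A closed walk on a
path crosses each edge equally often in the two directions. So, for any
nonnegative weights,
\begin{equation}\label{eq:walk}
m_j=(A^{2j})_{00}
=\sum_{\substack{\text{walks from $0$ to $0$}\\ \text{of length }2j}}\ \
\prod_{\text{steps }i-1\to i}\beta_i .
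\end{equation}
Take the matrix $A$ of $\tilde\Theta$, and replace its last weight by $y\ge0$.
Call the resulting matrix $A_y$ and its spectral law $\pi_y$.

\begin{lemma}[The last edge]\label{lem:walks}
\leavevmode
\begin{enumerate}
\item[(i)] The configurations sharing $m_0,\dots,m_{K-2}$ with $\tilde\Theta$
are exactly the $\pi_y$ with $y>0$.
\item[(ii)] Each $m_j(\pi_y)$ is a nonzero polynomial in $y$ with nonnegative
coefficients, and it is constant iff $j\le K-2$. For $j=K-1$ it is affine with
slope $\sigma_K:=\beta_1\cdots\beta_{K-2}>0$.
\item[(iii)] The law $\pi_0$ is symmetric with exactly $K-1$ atoms. So it has
an atom at $0$ iff $K$ is even.
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le j\le K-1$, no walk in \eqref{eq:walk} passes vertex $j$, and exactly
one reaches it. Hence, for any weights,
\[
m_j=\beta_1\cdots\beta_j+(\text{a polynomial in }\beta_1,\dots,\beta_{j-1}).
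\]
For positive weights, $(m_1,\dots,m_{K-2})$ and $(\beta_1,\dots,\beta_{K-2})$
thus determine each other, one entry at a time. This proves (i) and the claim
about $m_{K-1}$. The rest of (ii) follows from \eqref{eq:walk}, because some
walk in it uses the last edge iff $j\ge K-1$. At $y=0$ the last vertex is cut
off, so $\pi_0$ is the spectral law of a path on $K-1$ vertices, and
Lemma~\ref{lem:jacobi} gives (iii).
\end{proof}

\subsection{Construction for Both Parities}
From here on, the $\beta_i$ are the weights of $\tilde\Theta$.

\begin{lemma}[Squaring the path]\label{lem:square}
Let $y\ge0$ and $\xi=\beta_{K-2}+y$. The spectral law of $J(\xi)$ is the fold
of $\pi_y$. Consequently $\Theta_\xi=\pi_y$.
\end{lemma}
\begin{proof}
The matrix $A^2$ is the direct sum of a block on the even vertices and a block
on the odd vertices. With $\beta_0=\beta_K=0$, its nonzero entries are
\begin{equation}\label{eq:square}
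(A^2)_{ii}=\beta_i+\beta_{i+1},\qquad
(A^2)_{i,i+2}=(A^2)_{i+2,i}=\sqrt{\beta_{i+1}\beta_{i+2}} .
\end{equation}
The same formulas hold for $A_y^2$, with $y$ in place of $\beta_{K-1}$. Let
$H_y$ be the block of $A_y^2$ containing vertex $K-2$. It is a $k\times k$
Jacobi matrix, and $y$ occurs only in its last diagonal entry, which is $\xi$.

For even $K$ the first vertex of this block is $0$, and
$e_0^\top g(A_y^2)e_0=\E_{\pi_y}[g(s^2)]$. For odd $K$ it is $1$, and
$A_ye_0=\sqrt{m_1}\,e_1$ gives
$e_1^\top g(A_y^2)e_1=\E_{\pi_y}[s^2g(s^2)]/m_1$. In both cases the spectral
law of $H_y$ is the fold \eqref{eq:fold} of $\pi_y$.

At $y=\beta_{K-1}$ this fold is $\tilde\nu$, so $H_y=\Jac(\tilde\nu)$ there, by
Lemma~\ref{lem:jacobi}. Since only the last diagonal entry varies,
$H_y=J(\xi)$ for all $y\ge0$. As $m_1(\pi_y)=\beta_1$ is the reference value,
unfolding gives $\Theta_\xi=\pi_y$.
\end{proof}

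\subsection{Admissibility and Endpoints}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
\emph{Step 1 (a determinant).}
Let $J^\circ$ be $J(\xi)$ without its last row and column. Expansion along the
last row shows that the characteristic polynomials of the leading blocks of
$J^\circ$ obey \eqref{eq:rec}. So $\det(xI-J^\circ)=f_{k-1}(x)$, and one more
expansion gives, wherever $f_{k-1}(x)\ne0$,
\begin{equation}\label{eq:det}
\frac{\det(xI-J(\xi))}{\det(xI-J^\circ)}
=\frac{(x-\xi)f_{k-1}(x)-b_{k-1}^2f_{k-2}(x)}{f_{k-1}(x)}=r(x)-\xi .
\end{equation}
The matrices $J^\circ$ and $TI-J^\circ$ represent the forms
$\int xp^2\,d\tilde\nu$ and $\int(T-x)p^2\,d\tilde\nu$ on polynomials of degree
at most $k-2$. The law $\tilde\nu$ lives on $(0,T]$ and has at least $k-1$
atoms in $(0,T)$, and a nonzero $p$ cannot vanish at all of these. So both
matrices are positive definite, and \eqref{eq:det} applies at $x=0$ and $x=T$.
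(For $k=1$ the block $J^\circ$ is empty, with determinant $1$.)

\emph{Step 2 (the interval).}
Let $y>0$ and $\xi=\beta_{K-2}+y$. By Lemmas~\ref{lem:jacobi}
and~\ref{lem:square}, the eigenvalues of $J(\xi)$ are the $k$ atoms of the fold
of $\pi_y$, that is, the nonzero squared slopes. So $\pi_y$ is admissible iff
$TI-J(\xi)$ is positive semidefinite. The leading block $TI-J^\circ$ is
positive definite, and its Schur complement is $r(T)-\xi$ by \eqref{eq:det}.
Admissibility is therefore equivalent to $\xi\le r(T)$. By
Lemmas~\ref{lem:walks}(i) and~\ref{lem:square}, the admissible configurations
with the matched moments are exactly the $\Theta_\xi$ with
\[
\beta_{K-2}<\xi\le r(T).
\]
The reference is one of them, so this interval is nondegenerate. The formula
for $m_{K-1}$ is Lemma~\ref{lem:walks}(ii). It remains to check that
$\beta_{K-2}$ is the stated $\xi^-$ and to identify the laws at the endpoints.

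\emph{Step 3 ($K$ even).}
For every $y\ge0$, the law of $s^2$ under $\pi_y$ is the spectral law of
$J(\xi)$. It has $k$ atoms and the reference moments through degree
$K-2=2k-2$. At $y=0$ it has an atom at $0$, by Lemma~\ref{lem:walks}(iii). So
$J(\beta_{K-2})$ is singular, and \eqref{eq:det} gives $\beta_{K-2}=r(0)$. At
$\xi=r(T)$ it has an atom at $T$, again by \eqref{eq:det}. These two laws are
thus the Gauss--Radau rules.

\emph{Step 4 ($K$ odd).}
By Lemma~\ref{lem:walks}(iii), $\pi_0$ has $2k$ atoms and no mass at $0$. Its
law of $s^2$ has $k$ atoms and the reference moments through degree
$K-2=2k-1$, so it is the Gauss rule. The even block of $A^2$ is a Jacobi matrix
whose spectral law is the reference law of $s^2$, so its diagonal entries are
the $\alpha_j$. The odd block is $\Jac(\tilde\nu)$. Now \eqref{eq:square} gives
$\alpha_j=\beta_{2j}+\beta_{2j+1}$ and $a_j=\beta_{2j+1}+\beta_{2j+2}$, whence
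\[
\sum_{j=0}^{k-1}\alpha_j-\sum_{j=0}^{k-2}a_j=\beta_{2k-1}=\beta_{K-2}.\qedhere
\]
\end{proof}

\subsection{Matched Motifs and Breakers}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
\emph{Step 1 (constant or increasing).}
By \eqref{eq:even} and Lemma~\ref{lem:walks}(ii), $t(F;\pi_y)$ is a sum of
products of nonzero polynomials in $y=\xi-\xi^-$ with nonnegative coefficients.
It is strictly increasing for $y>0$ if some factor $m_j$ has $j\ge K-1$, and
constant otherwise. The first case occurs iff $h(F)\ge K-1$, that is, iff
\begin{equation}\label{eq:sep}
\text{some even set $S$ has a vertex $v$ with }d:=\deg_Sv\ge2K-2 .
\end{equation}
This proves (c) and the first claim of (d). By \eqref{eq:friend} and (a), the
density of $F_{K-1}$ is affine in $\xi$ with the stated positive slope.

\emph{Step 2 ($2K-1$ vertices).}
On $2K-1$ vertices, \eqref{eq:sep} holds iff some $v$ is adjacent to all other
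vertices and $F-v$ has an edge set in which every vertex has odd degree. Such a
set forces each component of $F-v$ to have even order, by the handshake lemma.
Conversely, if all components have even order, split the vertices of each into
pairs and join every pair by a path in $F-v$. The sum of these paths modulo $2$
is such a set.

\emph{Step 3 (fewest edges).}
Let $F$ be any graph satisfying \eqref{eq:sep}. Each of the $d$ neighbors of
$v$ in $S$ has $S$-degree at least $2$, so
\[
2|E(F)|\ge2|S|\ge d+2d\ge6(K-1).
\]
Equality throughout forces $E(F)=S$ and $d=2K-2$. It also forces the neighbors
of $v$ to have degree $2$ and all remaining vertices to be isolated. The
neighbors then induce a perfect matching, so $F$ is $F_{K-1}$ together with
isolated vertices. Since $F_{K-1}$ separates and has $3(K-1)$ edges, the proof
is complete.
\end{proof}

\begin{remark}
\citet{dc2026} compute the recurrence coefficients from a Cholesky factor. The
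proof above does not use those formulas, but they are quickly recovered. Let
$U$ have columns $\Jac(\tilde\nu)^je_0$ for $0\le j<k$. It is upper triangular
with positive diagonal, and $U^\top U$ is the Hankel matrix of $\tilde\nu$, so
$U$ is that factor. Each column is $\Jac(\tilde\nu)$ times the preceding one.
Reading rows $j+1$ and $j$ of column $j+1$ gives, for $0\le j\le k-2$,
\[
b_{j+1}=\frac{U_{j+1,j+1}}{U_{jj}},\qquad
a_j=\frac{U_{j,j+1}}{U_{jj}}-\frac{U_{j-1,j}}{U_{j-1,j-1}},
\]
with the last term absent for $j=0$. These are their formulas, with matrix
indices starting from $0$.
\end{remark}

\end{document}
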